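# Fingerprinting the Black Box: A Square-Root Law for Algorithmic Audits under Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

How long must an explanation be for a principal to control an agent who designs a complex prediction function? We study the quadratic-loss model of Blattner, Nelson, and Spiess (2021), with common weights and a bounded, privately known bias, and we drop linearity. The principal may impose any ex-ante restriction and dictate the value of any public $b$-bit explainer. Our comparisons hold up to an arbitrarily small fixed fraction of the largest unregulated loss. Our lower bounds assume that the state has a Gaussian component that is large relative to the bias.

We show that every $b$-bit regulation is matched, for all agent types at once, by a linear explainer of dimension $O(b^2)$. Conversely, with $N$ types, every $k$-dimensional linear explainer is matched by $O(\sqrt{k\log(2+N/k)})$ bits. This order is optimal in the worst case for $2k\le N\le 2^k$. For every sign-symmetric distribution of biases, we determine the optimal trade-off up to constant factors in $b$, in terms of an explicit system of tolerance bands. Weaker forms of the lower bounds hold under arbitrary fines.

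## 1 Introduction

A regulator who oversees a credit-scoring model rarely sees the model itself. She sees a short summary, computed by a rule that the lender knows in advance. The lender then builds the most profitable model whose summary passes. Insurers who oversee testing algorithms and employers who oversee screening algorithms are in the same position. How long does the summary need to be?

Blattner, Nelson, and Spiess (2021), henceforth BNS, formalize this question as a trade-off between complexity and oversight. Their explainers are linear maps. Their central finding is that an explainer should target the directions in which preferences differ, so that $k$ numbers remove a $k$-dimensional bias. They adopt linearity partly because a nonlinear map can hide an entire model in one real number. This leaves open whether the trade-off is a property of limited information or only of linear maps.

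We measure explanations in bits, which rules out such hiding, and optimize over all explainers and all ex-ante restrictions. We keep quadratic losses with common weights and a principal who dictates the explanation. The agent's bias is private and has norm at most $r$. We compare losses up to an additive $O(\varepsilon r^2)$ for fixed $\varepsilon$. Our lower bounds require the state to have an independent Gaussian component with standard deviation at least $r/\varepsilon$ in every direction.

We obtain three results. First, oversight obeys a square-root law (Theorem 1). No $b$-bit regulation improves on the best linear explainer of dimension $O(b^2)$. Conversely, with $N$ types, $O(\sqrt{k\log(2+N/k)})$ bits do the work of any $k$ real-valued linear measurements. When there are polynomially many types, the best trade-off is therefore the linear one with $b^2$ in place of $k$, up to a logarithm. Targeted linear explainers identify what to monitor, but they report almost quadratically more than necessary.

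Second, we remove both the logarithm and the limit on the number of types when the distribution of biases is symmetric under sign changes of the coordinates (Theorem 2). Up to constant factors, $b$ bits are then worth a system of tolerance bands of half-widths $a_i$ around the first-best predictions, subject to $\sum_i(r/a_i)^2\le b^2$. It follows that the logarithm in the first result is necessary in the worst case (Corollary 1).

Third, fines do not change these orders of magnitude (Proposition 2). If the principal wants a small loss from aligned and misaligned agents alike, the lower bounds in Corollary 1 persist under every schedule of fines based on the explanation and the state.

The explainers that attain our bounds work like checksums. Very different models share an explanation, but those that differ in ways the agent values are too far apart to be worth moving between. We prove that such explainers exist. We do not show that they can be computed efficiently, and our constants are large.

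**Literature.** The 2023 revision of BNS allows a general explanation map in its setup and solves the game for linear ones. Their model builds on delegation theory (Holmström, 1984; Frankel, 2014). Li and Yang (2020) optimize over finite monitoring partitions in a moral-hazard problem with wages. Bergemann, Koh, and Morris (2026) design mechanisms for agents of unknown alignment when rewards can depend on the action itself. Yan and Zhang (2022) and Godinot et al. (2024) count the queries needed for manipulation-proof audits. To our knowledge, the number of explanation bits needed to control the agent in the BNS model has not been determined before.

Our construction borrows from geometry. Raz (2011), Kindler et al. (2008), and Alon and Klartag (2009) developed the idea that rounding a $k$-dimensional cube reduces its surface-to-volume ratio from order $k$ to order $\sqrt k$. Naor (2021) and Ball, Böröczky, and Naor (2025) study other convex bodies. Lemma 1 below belongs to this line of work, and we claim no novelty for it. Reusing a label for distant cells is the binning idea of Wyner and Ziv (1976). Dunkelman et al. (2020) study it for tiles of bounded volume. Our covering step follows the random method of Rogers (1957).

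Our lower bounds use the rotation argument of Maurey and Pisier (Pisier, 1986) and the level-one inequality (Talagrand, 1996). Barnes and Özgür (2021) show that a $b$-bit message carries Fisher information $O(b)$ at a fixed Gaussian noise level. In our problem the relevant noise level falls with $b$, which produces $b^2$. Comparisons of general and linear summaries also arise for data streams (Li, Nguyen, and Woodruff, 2014; Kallaugher and Price, 2020), where there is no optimizing agent.

Section 2 gives an example. Section 3 presents the model and results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model: A Lending Example

This section previews the results informally. A lender assigns scores $f\in\mathbb R^k$ to $k$ borrower segments. The regulator's ideal scores are $w$, and her loss is $|f-w|^2$. The lender wants to inflate the score of one segment $i$ by $r$, so his loss is $|f-w-re_i|^2$. The segment is uniformly distributed and known only to him. The coordinates of $w$ are independent Gaussians whose standard deviation $\sigma$ is a large multiple of $r$. Without regulation the regulator loses $r^2$. Suppose she wants to halve this loss.

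**Transparent models.** Confining the lender to a $j$-dimensional affine family of scores costs at least $(k-j)\sigma^2$. For $j<k$ this is worse than doing nothing.

**Audit based on a linear explainer.** If the regulator dictates $j$ independent linear measurements of $f$, the lender keeps the part of his bias that they miss. The expected loss is $r^2(1-j/k)$, however the measurements are targeted. She needs $k/2$ real numbers.

**Audit based on separate checksums.** Divide the range of each score into intervals of length $r/2$, and report the index of the interval modulo 6. The regulator demands the report that $w$ would produce. Any other interval with the same label is more than $2r$ away, so the lender never moves to it. The loss is at most $r^2/4$, and the explanation has about $k\log_2 6$ bits.

**Audit based on a joint checksum.** The last audit uses cubes and surrounds each with a buffer in which its label cannot recur. The number of labels needed is governed by the ratio of buffered to unbuffered volume. The logarithm of this ratio is at most the buffer width times the surface-to-volume ratio of the cell. That ratio has order $k/r$ for the cube, but only $\sqrt k/r$ for a suitably rounded body inside it. Translates of the rounded body give an audit with $O(\sqrt k)$ bits.

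**Shorter audits.** A $b$-bit audit keeps nearly the same incentives when the state is blurred by noise of order $r/\sqrt b$ per coordinate. After blurring, its label carries total Fisher information of order at most $b^2/r^2$. Deterring a distortion of one segment takes information of order $1/r^2$ in that direction. Hence $b^2$ must be at least of order $k$.

## 3 A Model of Oversight with Arbitrary Explainers

### 3.1 The Regulation Game

Throughout, $C$ and $c$ are positive universal constants, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball.

**Assumption 1** (Preferences and information). *A prediction function is a vector $f\in\mathbb R^n$. The principal's loss is $|f-w|^2$ and the agent's loss is $|f-w-t|^2$. The state $w$ and the type $t$ are independent, and $|t|\le r$. The agent observes both before choosing $f$. The principal observes $w$ at the audit and never observes $t$.*

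This is the quadratic model of BNS with a common positive definite weight matrix, normalized to the identity, and a bias that does not depend on the state.

**Definition 1** (Regulation with $b$ bits). *For an integer $b\ge1$, a $b$-bit regulation consists of a set $\mathcal F\subseteq\mathbb R^n$ of admissible functions, an explainer $\mathcal E:\mathcal F\to\{1,\dots,2^b\}$, and a Borel rule $M:\mathbb R^n\to\mathcal E(\mathcal F)$. All three are announced before the state is drawn. The agent minimizes his loss subject to $f\in\mathcal F$ and $\mathcal E(f)=M(w)$.*

If a cell $\mathcal E^{-1}(m)$ is not closed, the agent chooses from its closure. Our results hold for every measurable way of breaking ties. We write $L(t)=\mathbb E|f-w|^2$ for the principal's expected loss from type $t$.

**Assumption 2** (Uncertainty about the state). *The state is $w=w_0+\sigma g$, where $w_0$ has any distribution and $g$ is an independent standard Gaussian vector.*

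Every Gaussian prior with covariance at least $\sigma^2I$ qualifies. Only the lower bounds use Assumption 2. Some such condition is needed, since a principal who knew $w$ in advance could set $\mathcal F=\{w\}$.

Our benchmark is a linear explainer that reports the projection of $f$ onto a subspace $V$. The principal demands the projection of $w$, and she loses $\operatorname{dist}(t,V)^2$. For a distribution $\nu$ of types, the best loss with at most $k$ dimensions is
$$L^{\rm lin}(k)=\sum_{i>k}\lambda_i,$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbb E_\nu[tt']$. Let $L^*(b)$ be the infimum of $\int L\,d\nu$ over all $b$-bit regulations.

### 3.2 The Square-Root Law

**Theorem 1** (Bits and dimensions). *Let $\varepsilon\in(0,1]$ and let Assumption 1 hold.*

*(a) Suppose Assumption 2 holds with $\sigma\ge r/\varepsilon$. For every $b$-bit regulation there is a subspace $V$ with $\dim V\le 2b^2/\varepsilon^6$ such that*
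$$\operatorname{dist}(t,V)^2\le L(t)+60\varepsilon r^2\qquad\text{for all }|t|\le r.$$

*(b) Let $T\subseteq rB$ contain $N\le\infty$ types, and let $V$ have dimension $k\ge1$. There is a regulation with at most*
$$\frac C\varepsilon\sqrt{k\,\min\{k,\ \log(2+N/k)\}}$$
*bits under which $|f-w|^2\le\operatorname{dist}(t,V)^2+\varepsilon r^2$ for every state $w$ and every $t\in T$.*

Neither part depends on the dimension $n$ of the model. If $\nu$ has $N$ support points and $\sigma\ge r/\varepsilon$, the two parts give
$$L^{\rm lin}\!\left(\frac{2b^2}{\varepsilon^6}\right)-60\varepsilon r^2\ \le\ L^*(b)\ \le\ L^{\rm lin}\!\left(\frac{c\,\varepsilon^2b^2}{\log(2+N)}\right)+\varepsilon r^2 .$$

Part (a) uses one subspace for all types, so it holds whatever the principal believes about the agent. Part (b) follows from a general way of enforcing a region of tolerated distortions. For a closed convex set $K$ containing the origin, define
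$$H_K(t)=\max_{z\in K}\big(2\langle t,z\rangle-|z|^2\big)=|t|^2-\operatorname{dist}(t,K)^2 .$$
This is what type $t$ gains from the freedom to distort within $K$.

**Proposition 1** (Enforcing a tolerance region). *Identify a subspace $V$ isometrically with $\mathbb R^d$, where $d\ge1$. Let $P\subseteq[-r,r]^d$ be an origin-symmetric convex body, and put*
$$h=\operatorname{area}(\partial P)/\operatorname{vol}(P),\qquad K=4P+V^\perp .$$
*For every $\eta>0$ there is a regulation with at most $Crh$ bits under which $|f-w|^2\le H_K(t)+\eta$ for all $w$ and all $|t|\le r$.*

### 3.3 Optimal Audits Through Tolerance Bands

Fix an orthonormal basis, such as the indicators of borrower segments. Call $\nu$ *sign-symmetric* if it is invariant under $t\mapsto\chi\circ t=(\chi_it_i)_i$ for every $\chi\in\{-1,1\}^n$. The magnitudes $|t_i|$ may have any joint distribution. Examples include sparse biases with random signs, and centered Gaussian biases conditioned on $|t|\le r$, taken in their eigenbasis.

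For half-widths $a\in(0,\infty]^n$, the region $\{z:|z_i|\le a_i\text{ for all }i\}$ has gain function
$$H_a(t)=\sum_i\big[t_i^2-(|t_i|-a_i)_+^2\big].$$
Define its precision, and the best value attainable at a given precision, by
$$\beta(a)=\Big(\sum_i r^2/a_i^2\Big)^{1/2},\qquad L^{\rm band}(x)=\inf_{\beta(a)\le x}\int H_a\,d\nu .$$

**Theorem 2** (Optimality of tolerance bands). *Let $\varepsilon\in(0,1]$ and let Assumption 1 hold.*

*(a) Suppose Assumption 2 holds with $\sigma\ge r/\varepsilon$. For every $b$-bit regulation there is an $a$ with $\beta(a)^2\le2b^2/\varepsilon^6$ such that*
$$H_a(t)\le 2^{-n}\sum_\chi L(\chi\circ t)+60\varepsilon r^2\qquad\text{for all }|t|\le r.$$

*(b) For every $a$ and $\eta>0$ there is a regulation with at most $\max\{1,C\beta(a)\}$ bits under which $|f-w|^2\le H_a(t)+\eta$ for all $w$ and all $|t|\le r$.*

*Hence, under the hypothesis of (a), every sign-symmetric $\nu$ satisfies*
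$$L^{\rm band}(2b/\varepsilon^3)-60\varepsilon r^2\ \le\ L^*(b)\ \le\ L^{\rm band}(cb).$$

The search over all restrictions and explainers thus reduces to choosing one tolerance per coordinate. The costs $r/a_i$ of the individual bands combine as a Euclidean norm, which makes joint monitoring cheaper than separate monitoring.

**Corollary 1** (Exact orders). *Let Assumptions 1 and 2 hold with $\sigma\ge240r$, and let $n\ge k$. Let $b(\nu)$ be the fewest bits with which the expected loss can be held to $r^2/2$.*

*(a) Let $1\le q\le k$. Suppose the agent's bias is $\pm r/\sqrt q$, with independent fair signs, on a uniformly random set of $q$ out of $k$ coordinates, and zero elsewhere. Then $b(\nu)=\Theta(\sqrt{kq})$.*

*(b) Let $2k\le N\le2^k$. The maximum of $b(\nu)$ over distributions on at most $N$ types that span at most $k$ dimensions is $\Theta\big(\sqrt{k\log(N/k)}\big)$.*

In part (a), the matrix $\mathbb E_\nu[tt']$ does not depend on $q$, and a linear explainer always needs $k/2$ dimensions. The number of bits needed ranges from order $\sqrt k$ to order $k$. Second moments, which determine the linear trade-off, therefore do not determine the general one.

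### 3.4 Extensions

BNS suggest replacing the infinite penalty with a schedule of fines. Let the principal announce a Borel schedule $\pi(m,w)\in\mathbb R\cup\{\infty\}$ that is finite for some $m\in\mathcal E(\mathcal F)$ in each state. The agent chooses a label $m$ and a function $f$ in the closure of its cell to minimize $|f-w-t|^2+\pi(m,w)$. This includes audits that accept several explanations and let the agent select among them.

**Proposition 2** (Arbitrary fines). *Let Assumptions 1 and 2 hold with $\sigma\ge r/\varepsilon$ and $\varepsilon\in(0,1]$. For every $b$-bit explainer and every schedule of fines, there are $V$ and $a$ with $\dim V\le2b^2/\varepsilon^6$ and $\beta(a)^2\le2b^2/\varepsilon^6$ such that, for all $|t|\le r$,*
$$\operatorname{dist}(t,V)^2\le2r\sqrt{L(t)}+6r\sqrt{L(0)}+60\varepsilon r^2 .$$
*The same bound holds for $H_a(t)$, with $L(t)$ replaced by $2^{-n}\sum_\chi L(\chi\circ t)$.*

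In particular, the orders in Corollary 1 remain valid under fines if both the average loss and the aligned type's loss $L(0)$ must be at most $r^2/256$.

**Remark 1** (No restriction on models). *Theorem 1(b) can be achieved with $\mathcal F=\mathbb R^n$ and the audit $\mathcal E(f)=\mathcal E(w)$, which the first-best function always passes. If $T\subseteq V$, this audit also controls every agent whose utility satisfies $U(f)\le U(w)+2\langle t,f-w\rangle-|f-w|^2$ for some $t\in T$. Any passing $f$ that he weakly prefers to $w$ has $|f-w|^2\le\varepsilon r^2$.*

**Remark 2** (Verifiable types). *If the principal also observes $t\in T$ at the audit, then $\log_2N+C/\varepsilon$ bits hold her loss to $\varepsilon r^2$.*

In the lending example, $O(\log k)$ bits suffice when the bias is verifiable, and order $\sqrt k$ bits are needed when it is private. This distinction plays no role in the linear results of BNS.

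## 4 Conclusion

Under common quadratic losses and large uncertainty about the state, a $b$-bit explanation provides at most the control of $O(b^2)$ linear measurements, up to a small additive loss. With polynomially many types it provides that much, up to a logarithm. With sign-symmetric biases, tolerance bands describe the optimal trade-off up to constant factors in $b$. An explanation that suffices to discipline an agent can therefore be much shorter than a report of the features he might distort.

Three questions remain open. For distributions with many types and no sign symmetry, our bounds can differ by a factor of order $\sqrt{\min\{k,\log(2+N/k)\}}$, and we do not know whether the regions of Proposition 1 are always near-optimal. We have not determined the optimal dependence on $\varepsilon$. Practical use would also require efficient explainers with moderate constants.

## Appendix: Proofs

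### A.1 Constructing Short Audits

**Proof of Proposition 1.** Put $\gamma=1/h$. We use three facts about $P$.

First, $\log\operatorname{vol}(P+\rho B)$ is concave in $\rho\ge0$ by the Brunn–Minkowski inequality, and its derivative at zero is $h$. Hence
$$\operatorname{vol}(P+\rho B)\le e^{\rho h}\operatorname{vol}(P).\tag{1}$$
Second, the volume of a convex body is at most its inradius times its surface area, as one sees by integrating the areas of its inner parallel bodies. By symmetry, $\gamma B\subseteq P$, and so $\gamma\le r$. Third, the divergence theorem gives $d\operatorname{vol}(P)\le r\sqrt d\operatorname{area}(\partial P)$, so $1\le\sqrt d\le rh$.

*Step 1: Covering.* Work in $V$, and let $P^+=P+(3r+2\gamma)B\subseteq[-6r,6r]^d$. Draw independent Poisson processes $Z_1,\dots,Z_Q$ of intensity $1/\operatorname{vol}(P^+)$ on the torus of side $13r$, and extend them periodically.

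Say that $m$ *serves* $x$ if $x+P^+$ contains exactly one point of $Z_m$ and that point lies in $x+P$. The set $x+P^+$ embeds in the torus. By (1), the probability that $m$ serves $x$ is therefore
$$e^{-1}\operatorname{vol}(P)/\operatorname{vol}(P^+)\ge e^{-3rh-3}.$$

Take a periodic grid with covering radius at most $\gamma$ and with $\lceil6.5\,rh\sqrt d\rceil^d\le(8r^2h^2)^d$ points per period. Let $Q$ be the least integer exceeding $e^{3rh+3}d\ln(8r^2h^2)$. By a union bound, some realization serves every grid point. Fix it. Since $d\le r^2h^2$, we have $\lceil\log_2Q\rceil\le Crh$.

*Step 2: The audit rule.* Put $P'=P+\gamma B\subseteq2P$ and $A_m=Z_m+P'+V^\perp\subseteq\mathbb R^n$. Given $w$, let $x$ be the grid point nearest to its projection onto $V$, with ties broken by a fixed rule. Let $M(w)$ be the first label that serves $x$, and let $z$ be the corresponding point of $Z_{M(w)}$. The set
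$$D=z+P'+V^\perp-w$$
is closed and convex, contains the origin, and lies in $2P'+V^\perp\subseteq K$.

Suppose the piece $z'+P'+V^\perp$ of another point $z'\in Z_{M(w)}$ came within $3r$ of $w$. Then $z'$ would lie in $x+P^+$, which is excluded. Therefore
$$w+y\in A_{M(w)}\ \text{ and }\ |y|\le3r\quad\Longrightarrow\quad y\in D.\tag{2}$$

*Step 3: Disjoint cells.* Let $0<\delta\le\min\{\gamma,r/2\}$. Take disjoint translates $\Lambda_1,\dots,\Lambda_Q$ of a cubic lattice in $\mathbb R^n$ with covering radius at most $\delta$. Let cell $m$ be the closed set $A_m\cap\Lambda_m$, and let $\mathcal F$ be the union of the cells. The set $w+D$ is a union of balls of radius $\delta$. Each of its points is thus within $2\delta$ of cell $M(w)$.

Let $y=f-w$ be the agent's distortion, and let $y^*$ be the projection of $t$ onto $D$. Then $|y-t|\le|y^*-t|+2\delta\le r+2\delta$. Hence $|y|\le3r$, and $y\in D$ by (2). The projection inequality, applied to $y\in D$ and to $0\in D$, gives
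$$|y-y^*|^2\le|y-t|^2-|y^*-t|^2\le6\delta r,\qquad |y^*|^2\le\langle t,y^*\rangle .$$
The second bound implies $|y^*|^2\le2\langle t,y^*\rangle-|y^*|^2\le H_K(t)\le r^2$. Taking $\delta$ small proves the claim, and does not change $Q$. ∎

**Lemma 1** (Rounded bodies). *Each of the following sets contains an origin-symmetric convex body whose surface-to-volume ratio is at most the stated bound.*

*(a) The box $\prod_{i\le d}[-a_i,a_i]$, with bound $\pi(\sum_ia_i^{-2})^{1/2}$.*

*(b) The set $\{x\in\mathbb R^k:|\langle v_j,x\rangle|\le1\text{ for }j\le N\}$, where $|v_j|\le1$, with bound $C\sqrt{k\log(2+N/k)}$.*

**Proof.** Let $p$ be an even, log-concave, Lipschitz probability density with Fisher information $I=\int_{p>0}|\nabla p|^2/p$. By the coarea formula and Cauchy–Schwarz,
$$\int_0^\infty\operatorname{area}(\partial\{p>s\})\,ds=\int|\nabla p|\le\sqrt I,\qquad\int_0^\infty\operatorname{vol}\{p>s\}\,ds=1 .$$
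So the closure of some superlevel set is a symmetric convex body with ratio at most $\sqrt I$.

For (a), take $p(x)=\prod_ia_i^{-1}\cos^2(\pi x_i/2a_i)$ on the box. It has $I=\pi^2\sum_ia_i^{-2}$.

For (b), we may assume that the $v_j$ are unit vectors, since this only shrinks the set. Let $A=\sqrt{2\ln(2+N/k)}$. Define $\kappa(u)=\cos((|u|-A)_+)$ for $|u|\le A+\pi/2$, and $\kappa(u)=0$ otherwise. Take
$$p(x)\propto e^{-|x|^2/2}\prod_j\kappa(u_j)^4,\qquad u_j=\langle v_j,x\rangle .$$
This density is even and log-concave. Its gradient is Lipschitz and its derivatives have Gaussian decay, so $\int\Delta p=0$. It follows that
$$I=-\mathbb E_p[\Delta\log p]=k+4\sum_j\mathbb E_p\big[\mathbf 1\{|u_j|>A\}\,\kappa(u_j)^{-2}\big].$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $u_j$ has density proportional to $e^{-u^2/2}\kappa(u)^4q_j(u)$, where $q_j$ is even and log-concave, and so nonincreasing in $|u|$. Bound $q_j$ above by $q_j(A)$ on $|u|>A$, and below by $q_j(A)$ on $|u|\le A$. With $G$ a standard normal variable, each expectation in the sum is then at most
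$$\frac{\Pr(|G|>A)}{\Pr(|G|\le A)}\le2e^{-A^2/2}\le\frac{2k}N .$$
Thus $I\le9k$. Shrinking the resulting body by the factor $A+\pi/2$ proves (b). ∎

**Proof of Theorem 1(b).** We find a symmetric convex body $P\subseteq[-r,r]^k$ in $V$ such that
$$|\langle t,x\rangle|\le\varepsilon r^2/16\qquad\text{for all }t\in T,\ x\in P.\tag{3}$$
The ball of radius $\varepsilon r/16$ is one choice, with $rh=16k/\varepsilon$. For finite $N$ there is another. Apply Lemma 1(b) to the projections of the vectors $t/r$ onto $V$, together with the $k$ coordinate vectors of $V$, and scale by $\varepsilon r/16$. This gives $rh\le C\varepsilon^{-1}\sqrt{k\log(2+N/k)}$.

For $K=4P+V^\perp$, condition (3) yields $H_K(t)\le\operatorname{dist}(t,V)^2+\varepsilon r^2/2$ on $T$. Apply Proposition 1 with the better choice of $P$ and $\eta=\varepsilon r^2/2$. ∎

**Proof of Theorem 2(b).** Replacing any $a_i\ge r$ by $\infty$ does not change $H_a$ on $rB$. Let $V$ be spanned by the remaining coordinates. If there are none, then $H_a(t)=|t|^2$ and no audit is needed. Otherwise Lemma 1(a) gives a body $P\subseteq\prod[-a_i/4,a_i/4]$ in $V$ with $rh\le4\pi\beta(a)$. Then $H_K\le H_a$ on $rB$, and Proposition 1 applies. ∎

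**Proof of Remarks 1 and 2.** For Remark 1, take $P$ as in (3), omit Step 3, and set $\mathcal E(f)=M(f)$ on $\mathbb R^n$. Cell $m$ lies in the closed set $A_m$ and is invariant under shifts in $V^\perp$. The agent therefore takes the part of $t$ orthogonal to $V$ in full.

Since $w$ passes, the part $y_V$ of his distortion in $V$ satisfies $|y_V|^2\le2\langle t,y_V\rangle$. Thus $|y_V|\le2r$, and (2) gives $y_V\in4P$. By (3), $|y_V|^2\le\varepsilon r^2/2$. For the more general utility, $U(f)\ge U(w)$ implies $|y|^2\le2\langle t,y\rangle$. The same argument then applies to $y$, because $t\in V$.

For Remark 2, use the lattice construction of Theorem 1(b) for each $t\in T$ separately, with $V$ a line containing $t$. Choose all the lattice translates disjoint, and give each type its own set of labels. ∎

### A.2 Limits of Short Audits

Let $M=M(w)$ be any Borel rule with at most $2^b$ values. For each value $m$, let $C_m$ be a nonempty closed set, and put
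$$\varphi_m(u)=\min\{\operatorname{dist}(u,C_m),3r\}^2 .$$
This is the truncated loss of an agent with ideal point $u$ who must choose from $C_m$. It takes values in $[0,9r^2]$ and is $6r$-Lipschitz.

**Lemma 2** (Distortions that an audit cannot deter). *Let Assumption 2 hold with $\sigma\ge r/\varepsilon$ and $\varepsilon\in(0,1]$. There are $V$ and $a$, with $\dim V\le2b^2/\varepsilon^6$ and $\beta(a)^2\le2b^2/\varepsilon^6$, such that the following hold for all $|t|\le r$ and $\tau\in(0,1]$.*

*(a) If $z$ is the projection of $t$ onto $V^\perp$, then*
$$\mathbb E\big[\varphi_M(w+t)-\varphi_M(w+t-\tau z)\big]\le(24\varepsilon^2+32\tau\varepsilon)\,r^2.\tag{4}$$

*(b) If $z_i=\operatorname{sign}(t_i)\min\{|t_i|,a_i\}$, then (4) holds after averaging over the pairs $(\chi\circ t,\chi\circ z)$, $\chi\in\{-1,1\}^n$.*

**Proof.** Let $s=\varepsilon^2r/\sqrt b$ and $\theta=s/\sigma\le1$. Let $\tilde g$ be a standard Gaussian vector independent of $(w_0,g)$, and define
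$$g_\alpha=g\cos\alpha+\tilde g\sin\alpha,\qquad\tilde g_\alpha=-g\sin\alpha+\tilde g\cos\alpha,\qquad X=w_0+\sigma g_\theta .$$
For each $\alpha$, the vectors $g_\alpha$ and $\tilde g_\alpha$ are independent standard Gaussians. The label $M$ is always evaluated at the original state $w$. Put $\Phi(v)=\mathbb E\,\varphi_M(X+v)$.

*Step 1: Blurring barely changes the agent's loss.* Fix $v$, and let $D_m=\varphi_m(X+v)-\varphi_m(w+v)$. If $\varphi_m$ is smooth, then
$$D_m=\sigma\int_0^\theta\big\langle\nabla\varphi_m(w_0+v+\sigma g_\alpha),\tilde g_\alpha\big\rangle\,d\alpha .$$
Apply Jensen's inequality in $\alpha$ and then integrate over $\tilde g_\alpha$. This gives $\mathbb Ee^{\lambda D_m}\le e^{\lambda^2(6rs)^2/2}$ for all real $\lambda$. Mollification extends the bound to Lipschitz $\varphi_m$. The maximal inequality for the at most $2^{b+1}$ sub-Gaussian variables $\pm D_m$ yields
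$$\big|\Phi(v)-\mathbb E\varphi_M(w+v)\big|\le\mathbb E\max_m|D_m|\le6rs\sqrt{2(b+1)\ln2}\le12\varepsilon^2r^2.\tag{5}$$

*Step 2: The label carries little Fisher information.* Write $\xi=g_\theta$ and $\zeta=\tilde g_\theta$, and let $Y=\mathbb E[\zeta\mid w_0,\xi,M]$.

Consider an event of probability $p>0$ on which a standard Gaussian vector has conditional mean $\mu$. Jensen's inequality for $\exp\langle\mu,\cdot\rangle$ gives $e^{|\mu|^2}\le e^{|\mu|^2/2}/p$, so $|\mu|^2\le2\ln(1/p)$. Apply this to the events $\{M=m\}$ conditionally on $(w_0,\xi)$, which is independent of $\zeta$. The conditional entropy of $M$ is at most $b\ln2$, so $\mathbb E|Y|^2\le2b$.

Define
$$S=\frac\xi\sigma+\frac Y{\sigma\tan\theta},\qquad J=\frac{\mathbb E[YY']}{\sigma^2\tan^2\theta}.$$
Since $\sigma\tan\theta\ge s$, we obtain, for every vector $z$,
$$\operatorname{tr}J\le\frac{2b^2}{\varepsilon^4r^2},\qquad\big(\mathbb E\langle S,z\rangle^2\big)^{1/2}\le\frac{|z|}\sigma+\sqrt{z'Jz}.\tag{6}$$

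Given $(w_0,g)$, the label is fixed and $X$ is Gaussian with covariance $\sigma^2\sin^2\theta\,I$. Differentiating the Gaussian density shows that $\Phi$ is smooth, with
$$\nabla\Phi(v)=\frac{\mathbb E[\varphi_M(X+v)\,\tilde g]}{\sigma\sin\theta}=\mathbb E[\varphi_M(X+v)\,S].\tag{7}$$
The second equality holds because $\tilde g=\xi\sin\theta+\zeta\cos\theta$ and $\varphi_M(X+v)$ is a function of $(w_0,\xi,M)$.

*Step 3: Proof of (a).* Let $V$ be spanned by the eigenvectors of $J$ with eigenvalue above $\varepsilon^2/r^2$. By (6), $\dim V\le2b^2/\varepsilon^6$. For $z\in V^\perp$ with $|z|\le r$, the second bound in (6) is at most $2\varepsilon$. So (7) gives $|\langle\nabla\Phi(v),z\rangle|\le18\varepsilon r^2$ for every $v$. Integrate from $t-\tau z$ to $t$, and apply (5) at both ends.

*Step 4: Proof of (b).* Let $a_i=\varepsilon/\sqrt{J_{ii}}$, with $a_i=\infty$ if $J_{ii}=0$. By (6), $\beta(a)^2\le2b^2/\varepsilon^6$ and
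$$\mathbb E[S_i^2z_i^2]\le4\varepsilon^2\qquad\text{for every }i.\tag{8}$$
Fix $\alpha\in[0,1]$ and put $u=t-\alpha z$, so that $|u_i|\le|t_i|$. Write $\operatorname{avg}$ for the average over $\chi$. By (7),
$$\operatorname{avg}\langle\nabla\Phi(\chi\circ u),\chi\circ z\rangle=\mathbb E\sum_iS_iz_ic_i,\qquad c_i=\operatorname{avg}\big[\chi_i\,\varphi_M(X+\chi\circ u)\big].\tag{9}$$

We bound the $c_i$ for fixed $(X,M)$. The function
$$\psi(v)=\varphi_M(X+v)-|v|^2=\min\Big\{\inf_{f\in C_M}\big(|X-f|^2+2\langle X-f,v\rangle\big),\ 9r^2-|v|^2\Big\}$$
is concave. At each $v$ with $|v|\le r$ it has a supergradient $p(v)$, and $|p(v)|\le6r+2r=8r$. Since $|\chi\circ u|$ does not depend on $\chi$, we have $c_i=\operatorname{avg}[\chi_i\psi(\chi\circ u)]$.

Let $v=\chi\circ u$, and let $\bar v$ be $v$ with the sign of coordinate $i$ flipped. Concavity gives
$$|\psi(v)-\psi(\bar v)|\le2|u_i|\big(|p_i(v)|+|p_i(\bar v)|\big).$$
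Pairing each sign vector with its flip yields $|c_i|\le|t_i|\Gamma_i$, where $\Gamma_i=2\operatorname{avg}|p_i(\chi\circ u)|$. The vector $\Gamma$ has norm at most $16r$.

By Cauchy–Schwarz and (8), the quantity in (9) is therefore at most
$$16r\;\mathbb E\Big(\sum_iS_i^2z_i^2t_i^2\Big)^{1/2}\le32\varepsilon r^2 .$$
Integrate over $\alpha\in[0,\tau]$, and apply (5) at both ends. ∎

**Proof of Theorems 1(a) and 2(a).** Let $C_m$ be the closure of cell $m$, and take $V$, $a$, and $z$ from Lemma 2. Put $H=2\langle t,z\rangle-|z|^2\le r^2$. In case (a) of the lemma $H=\operatorname{dist}(t,V)^2$, and in case (b) $H=H_a(t)$.

Let $f=w+y$ be the choice of type $t$. It is a nearest point of $C_M$ to $w+t$, so
$$\begin{aligned}\operatorname{dist}(w+t-\tau z,C_M)^2-\operatorname{dist}(w+t,C_M)^2&\le|y-t+\tau z|^2-|y-t|^2\\&\le\tau\big(|y|^2-H+\tau r^2\big),\end{aligned}$$
where we used $2\langle y,z\rangle\le|y|^2+|z|^2$.

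The same bound holds for $\varphi_M(w+t-\tau z)-\varphi_M(w+t)$. If $|y|\le r$, the subtracted term is not truncated. If $|y|>r$, the bound is nonnegative, and truncating squared distances at $9r^2$ is nondecreasing and 1-Lipschitz. Hence
$$H\le|y|^2+\tau r^2+\frac{\varphi_M(w+t)-\varphi_M(w+t-\tau z)}\tau .$$
Take expectations, average over signs in case (b), and apply (4) with $\tau=\varepsilon$. The total error is $57\varepsilon r^2$. ∎

**Proof of Proposition 2.** Let $M(w)$ and $w+y_0$ be the label and function chosen by type $0$. Apply Lemma 2 to this rule and the closures $C_m$ of the cells. Let $m$ and $w+y$ be the choices of type $t$. Optimality for the two types gives
$$|y-t|^2+\pi(m,w)\le\operatorname{dist}(w+t,C_M)^2+\pi(M,w),$$
$$|y_0|^2+\pi(M,w)\le|y|^2+\pi(m,w).$$
Both fines are finite, and they cancel when the inequalities are added. It follows that $\varphi_M(w+t)\ge|t|^2-2r|y|$.

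Since $w+y_0\in C_M$, we also have $\varphi_M(w+t-z)\le|t-z|^2+6r|y_0|$. Subtract these bounds and use (4) with $\tau=1$, averaging over signs in case (b):
$$|t|^2-|t-z|^2\le2r\,\mathbb E|y|+6r\,\mathbb E|y_0|+56\varepsilon r^2 .$$
The left side is $\operatorname{dist}(t,V)^2$ or $H_a(t)$, respectively. Jensen's inequality completes the proof. ∎

**Proof of Corollary 1.** Consider a sign-symmetric $\nu$ whose types have $q$ nonzero entries of size $r/\sqrt q$, and under which each of $k'$ coordinates is nonzero with probability $q/k'$. At most $\beta(a)^2/q$ coordinates have $a_i<r/\sqrt q$. Each of the others among the $k'$ contributes $r^2/k'$ to $\int H_a\,d\nu$. Hence
$$\int H_a\,d\nu\ge r^2\Big(1-\frac{\beta(a)^2}{qk'}\Big).$$
Suppose a $b$-bit regulation has expected loss at most $r^2/2$. Theorem 2(a) with $\varepsilon=1/240$ gives an $a$ with $\beta(a)\le Cb$ and $\int H_a\,d\nu\le3r^2/4$. So $\beta(a)^2\ge qk'/4$, and
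$$b\ge c\sqrt{qk'}.\tag{10}$$

For (a), the lower bound is (10) with $k'=k$. For the upper bound, set $a_i=r/(8\sqrt q)$ on the $k$ coordinates and $a_i=\infty$ elsewhere. Then $H_a(t)\le2\sum_{i\le k}a_i|t_i|=r^2/4$ and $\beta(a)=8\sqrt{kq}$, so Theorem 2(b) applies.

For (b), the upper bound is Theorem 1(b) with $\varepsilon=1/2$. For the lower bound, let $q=\lfloor\log_2(N/k)\rfloor$, which lies between $1$ and $k$. Form $\lfloor k/q\rfloor$ disjoint blocks of $q$ coordinates. Let $\nu$ pick a block uniformly and assign independent fair signs on it. There are at most $k2^q\le N$ types, and $k'=q\lfloor k/q\rfloor\ge k/2$. Now apply (10).

Finally, suppose fines are allowed and both $\int L\,d\nu$ and $L(0)$ are at most $r^2/256$. Proposition 2 and Jensen's inequality again give $\int H_a\,d\nu\le3r^2/4$, so (10) still holds. The upper bounds extend to this target by adding the type $0$ and changing constants. ∎
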